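# Moving Defense Filters for Learning Partially Observed Linear Systems under Persistent Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defense filter confines the attacks on a dynamical system to a subspace chosen by the designer. Known learning guarantees keep the filter fixed, assume no noise, require an attack probability below 0.5, and cover only a linear image of the Markov parameter matrix. We let the filter move and determine how many channels can stay open when attacks occur at every time step. The system is linear, stable and noisy, with $n$ states and a known observation matrix of full row rank $r$. At each step, the designer opens any subspace of dimension $e\ge1$. Attacks are bounded. The adversary knows the system, the noise and the current filter, but cannot foresee the designer's random choices. For $n\ge r+2$ and at least four Markov parameters, we prove two exact thresholds for learning from one trajectory of length $T$. The whole Markov parameter matrix can be learned with worst-case error $\tilde{\mathcal O}(T^{-1/2})$ if and only if $e\le r$, in which case polynomial time suffices. The worst-case error can be driven to zero if and only if $e\le n-2$. A fixed filter leaves a constant error, and filters chosen independently of the data cannot attain the $T^{-1/2}$ rate.

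## 1. Introduction

An adversary who watches the state of a system and perturbs it at every step can make it behave like a different system. Learning under attack therefore requires some limit on the adversary. Kim and Lavaei (2026a) proposed to build such a limit into the plant. Their *defense filter*, constructed from the known observation matrix, confines attacks to an $e$-dimensional subspace of the $n$-dimensional state space. Since closing channels is costly, the designer needs to know how many can stay open and which ones they should be.

The object to be learned is the Markov parameter matrix. Under independent zero-mean noise, least squares estimates it at the rate $T^{-1/2}$ (Sarkar et al., 2021; Oymak and Ozay, 2022). This rate survives adversarial disturbances that cannot depend on recent inputs (Simchowitz et al., 2019).

For an adversary that sees the current state, existing guarantees restrict the attack probability $p$. Without a filter, the error bounds of Kim and Lavaei (2025a,b) for general stable systems vanish only as $p\to0$. With a fixed filter, Kim and Lavaei (2026a) obtain a vanishing bound for $p<\min\{0.5,1-\rho\}$, where $\rho$ is a contraction factor of the system. That bound concerns a linear image of the Markov parameter matrix, assumes no noise, and needs a separability condition on the unknown dynamics. Noise is a serious obstacle: even with full state observations, standard convex estimators can be inconsistent when noise and attacks occur together (Kim and Lavaei, 2026b).

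We show that these restrictions disappear if the filter may be reset to any $e$-dimensional subspace at each step. Our results concern stable systems with a known observation matrix of rank $r$, under noise and bounded attacks at every step.

- If $e<r$, or $e=r\le n-2$, a polynomial-time learner recovers the whole Markov parameter matrix with error $\tilde{\mathcal O}(T^{-1/2})$. The bound is polynomial in the problem parameters and has no explicit dependence on $n$ (Theorem 1).
- For $n\ge r+2$ and at least four Markov parameters, $e\le r$ is also necessary for this rate. Vanishing worst-case error is possible exactly when $e\le n-2$. Thus blocking two directions at a time suffices, and blocking one does not (Theorem 2).
- In the same setting, a fixed filter cannot give vanishing error, and the $T^{-1/2}$ rate requires a filter that adapts to the data (Theorem 2).

The learner measures the attacks instead of searching for attack-free data. By shielding a sensor without warning, it estimates the adversary's average reaction to a probing input. These reactions become the regressors of a linear model whose intercept is the desired Markov parameter. The filter is then turned so that every possible reaction is informative until the intercept is known.

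Changing system matrices unpredictably is the idea of moving target defense (Weerakkody and Sinopoli, 2015; Griffioen et al., 2019). In that work, the defender knows the dynamics and seeks to detect or isolate attacks. Learning from a strategic agent's reactions appears in Shavit et al. (2020) and Harris et al. (2021). We also use inverse probability weighting (Horvitz and Thompson, 1952), the sign argument of Bang (1951), and the determinant argument from linear bandits (Abbasi-Yadkori et al., 2011).

**Notation.** The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the largest absolute entry by $\|\cdot\|_{\max}$. For $V\succ0$, let $\|x\|_V=(x^\top Vx)^{1/2}$. The $l$-th standard basis vector is $\mathbf e_l$, and $\Pi_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$. A tilde on $\mathcal O$ or $\Theta$ suppresses logarithmic factors.

**Outline.** Section 2 describes the model, and Section 3 gives the learner and the theorems. Section 4 works through an example, and Section 5 concludes. The lemmas are proved in the appendices.

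## 2. Problem Formulation

We study the system

$$
x_{t+1}=Ax_t+Bu_t+E_tw_t+\omega_t,\qquad y_t=Cx_t+Du_t+v_t,\qquad 0\le t<T, \tag{1}
$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^r$, attack $w_t\in\mathbb R^e$, and noise $\omega_t,v_t$. The filter $E_t\in\mathbb R^{n\times e}$ has orthonormal columns, so exactly $e\ge1$ channels are open at all times. We fix one orthonormal basis for each subspace and say that the learner *opens* $\operatorname{Im}(E_t)$.

At time $t$, the learner uses $y_0,\dots,y_{t-1}$ and a private random seed to choose its *move* $(u_t,E_t)$, subject to $\|u_t\|\le\sigma$. It knows $C$ and the positive constants $\sigma,\Lambda,\nu,\eta$, the last three of which are introduced below. It does not know $A$, $B$ or $D$.

**Assumption 1 (Stability and normalization).** The rows $c_1^\top,\dots,c_r^\top$ of $C$ are orthonormal, $\|B\|,\|D\|\le1$, and $\sum_{t\ge0}\|A^t\|\le\Lambda$.

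Any known $C$ of full row rank can be normalized by a change of output coordinates. If $\|A^t\|\le\psi\rho^t$ with $\rho<1$, one may take $\Lambda=\psi/(1-\rho)$. In all cases $\Lambda\ge1$.

**Assumption 2 (Sub-Gaussian noise).** For every $\kappa>0$, each of the variables $\|x_0\|$, $\|\omega_t\|$ and $|v_{t,b}|$, $1\le b\le r$, exceeds $\nu\kappa$ with probability at most $2\exp(-\kappa^2/2)$.

The noise need not be centered or independent over time.

**Assumption 3 (Persistent attack).** Let $\chi$ consist of $x_0$, the entire noise sequence and the adversary's own randomness. It is independent of the learner's seed. The attack $w_t$ is a measurable function of $\chi$ and the moves at times $0,\dots,t$, and $\|w_t\|\le\eta$.

This function may depend on the true system and on the learner's algorithm. The adversary thus knows all past and present states, inputs and filters, and may attack at every step.

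**Definition 1 (Markov parameter matrix).** For an order $k\ge2$, let

$$
G^*=[D\ \ CB\ \ CAB\ \cdots\ CA^{k-2}B]\in\mathbb R^{r\times mk}.
$$

**Definition 2 (Minimax error).** Let $\mathcal R_T=\inf\sup\mathbb E\|\hat G-G^*\|_{\max}$. The infimum is over learners. The supremum is over systems, noise laws and adversaries satisfying Assumptions 1–3 with the given $C$. Define $\mathcal R_T^{\rm ind}$ in the same way for learners whose filters depend only on their seed, and $\mathcal R_T^{\rm fix}$ for learners that use one deterministic filter throughout. Inputs may be adaptive in all three cases.

For a failure probability $\delta\in(0,1]$, put

$$
\iota=\log\frac{4(r+2)T}{\delta},\qquad \bar y=2\Lambda\big(\sigma+\eta+\nu\sqrt{2\iota}\big),\qquad Z=\frac\eta\sigma .
$$

**Lemma 1.** There is an event determined by $\chi$, of probability at least $1-\delta/2$, on which $|y_{t,b}|\le\bar y$ for all $t,b$ and every sequence of moves.

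Assumptions 1–3 are in force from now on.

## 3. Theoretical Analysis and Main Results

We estimate $G^*$ one entry at a time. Fix an entry $g$ outside the block $D$, and write

$$
g=c_a^\top A^jB\mathbf e_l,\qquad \mu_i=(A^{j-i})^\top c_a\quad(0\le i<j),
$$

where $0\le j\le k-2$. An attack $z$ injected $i$ steps after an input pulse adds $\mu_i^\top z$ to the output in which $g$ appears. Opening a subspace orthogonal to $\mu_i$ would remove this effect, but $\mu_i$ is unknown.

### 3.1 Measuring the Attacks

Suppose that $e\le n-1$. For each sensor $b$, fix an $e$-dimensional subspace $\mathcal S_b$ orthogonal to $c_b$. Opening $\mathcal S_b$ shields the next reading of sensor $b$ from the current attack, though not from earlier ones. Let $\bar r=\min\{r,e+1\}$, and let $\bar C$ consist of the first $\bar r$ rows of $C$.

A *plan* is a list $(\mathcal E_0,\dots,\mathcal E_{j-1})$ of $e$-dimensional subspaces. An *episode* consists of $k$ consecutive steps, numbered locally $0,\dots,k-1$. The state is never reset. At the start of an episode, the learner privately draws a uniform sign $s\in\{\pm1\}$ and an independent uniform label $\ell$ from

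$$
\{*\}\cup\{(i,b):0\le i<j,\ 1\le b\le\bar r\}.
$$

There are $L=1+j\bar r\le k\bar r$ labels. The input is $s\sigma\mathbf e_l$ at local time $0$ and zero afterwards. The label determines the filters:

- If $\ell=*$, the learner opens $\mathcal E_0,\dots,\mathcal E_{j-1}$ in order, and then $\mathcal S_a$ for the rest of the episode.
- If $\ell=(i,b)$, it opens $\mathcal E_0,\dots,\mathcal E_{i-1}$ in order, and then $\mathcal S_b$ for the rest of the episode.

A *batch* consists of $N$ episodes with the same plan. Let $\hat Y$ and $\hat d_{i,b}$ be the respective batch averages of

$$
\frac{Ls}{\sigma}\,\mathbf 1\{\ell=*\}\,y_{j+1,a}
\qquad\text{and}\qquad
\frac{Ls}{\sigma}\big(\mathbf 1\{\ell=*\}-\mathbf 1\{\ell=(i,b)\}\big)\,y_{i+1,b}. \tag{2}
$$

Write $\hat d_i=(\hat d_{i,b})_{b\le\bar r}$. To estimate an entry $D_{al}$, run a batch with $j=0$ and average $sy_{0,a}/\sigma$ instead.

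**Definition 3 (Accurate response).** The data $(\hat Y,(\hat d_i))$ are an *$\epsilon$-accurate response* to subspaces $(\mathcal E_i)$ if there are $z_i\in\mathcal E_i$ such that

$$
\|z_i\|\le Z,\qquad \|\hat d_i-\bar Cz_i\|\le\epsilon,\qquad \Big|\hat Y-g-\sum_{i<j}\mu_i^\top z_i\Big|\le\epsilon. \tag{3}
$$

**Lemma 2.** Suppose that the learner runs batches within $T$ steps, choosing each entry and plan from earlier data. Let

$$
\epsilon_N=\frac{k\bar r^{3/2}\bar y}{\sigma}\sqrt{\frac{2\iota}{N}}. \tag{4}
$$

With probability at least $1-\delta$, every batch for an entry outside $D$ gives an $\epsilon_N$-accurate response to its plan, and every estimate of an entry of $D$ has error at most $\epsilon_N$.

Note that $\epsilon_N\ge k(1+Z)/\sqrt N$.

### 3.2 Steering the Filter

Equation (3) is a linear regression with intercept $g$, in which the adversary chooses the regressors. Two difficulties arise. The adversary can hide the intercept by keeping the regressors in an affine hyperplane that misses the origin. Moreover, only $\bar Cz_i$ is measured, and recovering $z_i$ from it may be ill-conditioned. The next lemma deals with both.

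For $j\ge1$ and $0\le i<j$, define

$$
\mathcal W_i=\begin{cases}\operatorname{Im}(\bar C^\top),&e<r,\\ \operatorname{Im}(C^\top)\oplus\mathcal K_i,&e\ge r,\end{cases} \tag{5}
$$

where $\mathcal K_i$ is any two-dimensional subspace of $\ker C$. The second case requires $n\ge r+2$. The Euclidean space $\mathcal H=\mathbb R\times\mathcal W_0\times\dots\times\mathcal W_{j-1}$ has dimension $d\le k(e+2)$. Let $\mathbf o=(1,0,\dots,0)\in\mathcal H$.

**Lemma 3.** Let $\lambda>0$. Given an operator $V\succeq\lambda I$ on $\mathcal H$ and a vector $\hat\theta\in\mathcal H$, one can compute in polynomial time subspaces $\mathcal E_i\subset\mathcal W_i$ of dimension $\min\{e,r\}$ with the following properties. For all $z_i\in\mathcal E_i$ and all $\theta=(\theta_\circ,\theta_0,\dots,\theta_{j-1})\in\mathcal H$,

$$
\|(1,z_0,\dots,z_{j-1})\|_{V^{-1}}\ge\frac{\|\mathbf o\|_{V^{-1}}}{2k}, \tag{6}
$$

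$$
\Big|\sum_{i<j}\theta_i^\top z_i\Big|\le\sqrt k\Big(\|\theta\|+\frac{2k}{\sqrt\lambda}\|\theta-\hat\theta\|_V\Big)\max_{i<j}\|\bar Cz_i\|. \tag{7}
$$

By (6), every reaction of the adversary is informative while the intercept is uncertain. By (7), an attack that is nearly invisible to the sensors has little effect on $\hat Y$. Throughout, running time counts arithmetic operations, comparisons and square roots.

**Steered regression.** Given an accuracy $\epsilon$, set

$$
J=\lceil k(e+2)\log_2(1+T)\rceil,\qquad \lambda=49k^3J\epsilon^2,\qquad V_1=\lambda I,\qquad\hat\theta_1=0. \tag{8}
$$

In each round $\tau=1,\dots,J$, do the following.

1. Apply Lemma 3 to $(V_\tau,\hat\theta_\tau)$, and obtain a response $(\hat Y_\tau,(\hat d_i))$ to the resulting subspaces $(\mathcal E_i)$.
2. For each $i$, let $\hat z_i$ minimize $\epsilon^{-2}\|\bar Cz-\hat d_i\|^2+Z^{-2}\|z\|^2$ over $z\in\mathcal E_i$.
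3. Put $\phi_\tau=(1,\hat z_0,\dots,\hat z_{j-1})$ and update

$$
V_{\tau+1}=V_\tau+\phi_\tau\phi_\tau^\top,\qquad \hat\theta_{\tau+1}=V_{\tau+1}^{-1}\sum_{\tau'\le\tau}\phi_{\tau'}\hat Y_{\tau'}.
$$

The output is $\hat g=\mathbf o^\top\hat\theta_{J+1}$.

**Lemma 4.** If $\epsilon\ge(1+Z)/\sqrt T$ and all $J$ responses are $\epsilon$-accurate, then

$$
|\hat g-g|\le56\,\Lambda k^{5/2}\sqrt J\,\epsilon .
$$

### 3.3 Main Finite-Sample Guarantee

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that $e<r$ or $e=r\le n-2$. Given $\delta\in(0,1]$, let $T\ge rmk^2J$, with $J$ as in (8). There is a learner, running in time polynomial in $n,m,k,T$, that with probability at least $1-\delta$ satisfies

$$
\|\hat G-G^*\|_{\max}\le112\,\Lambda k^{9/2}\bar r^{3/2}J\,\frac{\bar y}{\sigma}\sqrt{\frac{rm\iota}{T}}
=\tilde{\mathcal O}\left(\Lambda^2k^{11/2}e^{5/2}\,\frac{\sigma+\eta+\nu}{\sigma}\sqrt{\frac{rm}{T}}\right). \tag{9}
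$$

*Proof.* Let $N=\lfloor T/(rmk^2J)\rfloor$. Estimate each entry of $D$ and $CB$ from one batch, using $\hat Y$ in the latter case. For every other entry, run steered regression with $\epsilon=\epsilon_N$, obtaining each response from one batch. Since $e\le r$, the subspaces from Lemma 3 have dimension $e$ and form valid plans. Each of the $rmk$ entries uses at most $JNk$ steps, so the experiment fits within $T$ steps.

Consider the event of Lemma 2. The entries of $D$ have error at most $\epsilon_N$. So do those of $CB$, because the sum in (3) is empty when $j=0$. Since $N\le T$, Lemma 4 bounds the error of every remaining entry by $56\Lambda k^{5/2}\sqrt J\epsilon_N$. Finally, $N\ge T/(2rmk^2J)$ gives

$$
\epsilon_N\le2k^2\bar r^{3/2}\,\frac{\bar y}{\sigma}\sqrt{\frac{rmJ\iota}{T}},
$$

which proves (9). Apart from Lemma 3, the learner only forms averages and orthonormal bases and solves linear systems. ∎

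**Remark 1 (Amount of motion).** In Theorem 1, all the $\mathcal W_i$ can be taken equal, and every $\mathcal S_b$ can be chosen inside this common subspace. The filter then moves within a fixed subspace of dimension $e+1$ if $e<r$, and $e+2$ if $e=r$. The planned filters satisfy the rank condition $\operatorname{rank}(CE)=e$ of Kim and Lavaei (2026a). Their separability condition is not needed.

**Remark 2 (Sub-Gaussian attacks).** Suppose that the attack coordinates only have sub-Gaussian norm at most $\eta_0$. With probability $1-\delta$, all attacks have norm at most some $\eta=\mathcal O(\eta_0\sqrt{e\log(2eT/\delta)})$. Applying Theorem 1 to the adversary truncated at this level gives (9) with probability $1-2\delta$. The adversaries of Kim and Lavaei (2026a) are therefore covered for every $p\le1$.

### 3.4 Exact Thresholds on the Number of Open Channels

In this subsection, implicit constants may depend on every parameter except $T$. When $e>r$, each filter leaves open at least $e-r$ directions in $\ker C$, which (2) cannot measure. An exhaustive search still gives vanishing error if two directions can be blocked.

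**Lemma 5.** If $e\le n-2$, then $\mathcal R_T^{\rm ind}=\tilde{\mathcal O}\big(T^{-1/(2k(e+2))}\big)$. If $r<e\le n-2$, then $\mathcal R_T=\tilde{\mathcal O}\big(T^{-1/(2k(e-r+2))}\big)$.

The next lemma gives the lower bounds. Let $c_*=\eta/(64(\sigma+\eta))$.

**Lemma 6.** Let $n\ge r+2$, $k\ge4$ and $\Lambda\ge2$. Then

$$
\mathcal R_T=\Omega\big(T^{-1/(2+\max\{e-r,0\})}\big),\qquad \mathcal R_T^{\rm ind}=\Omega\big(T^{-1/(e+2)}\big),\qquad \mathcal R_T^{\rm fix}\ge c_*.
$$

If $e\ge n-1$, then also $\mathcal R_T\ge c_*$.

**Theorem 2.** Under Assumptions 1–3, with $n\ge r+2$, $k\ge4$ and $\Lambda\ge2$, the minimax errors obey the following bounds.

| Filters | Open channels | Lower bound | Upper bound |
|---|---|---|---|
| Adaptive | $1\le e\le r$ | $\Omega(T^{-1/2})$ | $\tilde{\mathcal O}(T^{-1/2})$ |
| Adaptive | $r<e\le n-2$ | $\Omega(T^{-1/(e-r+2)})$ | $\tilde{\mathcal O}(T^{-1/(2k(e-r+2))})$ |
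| Adaptive | $e\ge n-1$ | $c_*$ | $\Lambda$ |
| Independent of the data | $1\le e\le n-2$ | $\Omega(T^{-1/(e+2)})$ | $\tilde{\mathcal O}(T^{-1/(2k(e+2))})$ |
| Fixed | $e\ge1$ | $c_*$ | $\Lambda$ |

In particular, $\mathcal R_T=\tilde\Theta(T^{-1/2})$ if and only if $e\le r$, and $\mathcal R_T\to0$ if and only if $e\le n-2$.

*Proof.* Every entry of $G^*$ lies in $[-\Lambda,\Lambda]$, so $\hat G=0$ gives the upper bound $\Lambda$. For the first row, apply Theorem 1 with $\delta=1/T$ and clip the estimates to this interval. The failure event adds at most $2\Lambda/T$ to the expected error. The other upper bounds are Lemma 5, and the lower bounds are Lemma 6. ∎

**Remark 3 (Scope of the lower bounds).** The adversaries in Lemma 6 use neither the noise nor the current input. The two constant lower bounds hold even without noise. All these adversaries may attack at every step, so the bounds do not conflict with results for fixed filters at $p<0.5$.

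## 4. Illustrative Example

We follow steered regression by hand in the limit of exact responses. Take $r=2$, $e=1$, $j=1$ and $\sigma=\eta=1$. Identify $\mathcal W_0$ with $\mathbb R^2$ through $C$, and let the projection of $\mu_0$ onto it be $\mu=(0.3,0.4)$.

The adversary wants to add a bias of $0.12$ to $g$. When the open line has unit direction $v$, it answers a pulse of sign $s$ with the attack $sz$, where $z=0.12\,v/(\mu^\top v)$. This is admissible whenever $|\mu^\top v|\ge0.12$. All such filters report the same wrong value $g+0.12$, so comparing their values of $\hat Y$ reveals nothing.

The first round opens the horizontal axis and measures $z=(0.4,0)$. The second opens the vertical axis and measures $z=(0,0.3)$. The only direction in $\mathcal H$ orthogonal to both regressors is $(0.12,-0.3,-0.4)$. Accordingly, the third round opens the line orthogonal to $(0.3,0.4)$. No attack on this line affects the target output, and the response is exactly $g$. By maintaining a consistent bias, the adversary has revealed the filter that removes it.

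## 5. Conclusion

We determined when a moving defense filter permits the learning of a stable linear system with known observation matrix under noise and persistent bounded attacks. For $n\ge r+2$ and $k\ge4$, the rate $T^{-1/2}$ is attainable up to logarithms exactly when the open channels do not outnumber the sensors. Vanishing worst-case error is attainable exactly when at least two directions are blocked at each step.

Several questions remain. The exponents in the two slow regimes are determined only within a factor $2k$, and the polynomial factors in (9) are not optimized. The boundary case $e=r=n-1$ is not treated. Our learner also needs to open general subspaces, so filters that can only switch coordinates on and off require a separate analysis.

## Appendix A. Proofs in Section 2

### A.1 Proof of Lemma 1

Assumption 2 concerns at most $(r+2)T$ variables. Each exceeds $\nu\sqrt{2\iota}$ with probability at most $\delta/(2(r+2)T)$. If none does, unrolling (1) gives $\|x_t\|\le\Lambda(\sigma+\eta+\nu\sqrt{2\iota})$ for every sequence of moves. Hence $|y_{t,b}|\le\|x_t\|+\sigma+\nu\sqrt{2\iota}\le\bar y$. ∎

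## Appendix B. Proofs in Section 3

### B.1 Proof of Lemma 2

Condition on a value of $\chi$ in the event of Lemma 1. The trajectory is now a deterministic function of the moves, while the signs and labels remain independent and uniform.

Fix an episode and the history before it. Let $y_i^s$ and $z_i^s$ be the output and the injected attack $E_iw_i$ at local time $i$ that would result from sign $s$ and label $*$. Put

$$
\bar z_i=\frac{z_i^+-z_i^-}{2\sigma},\qquad 0\le i<j.
$$

Then $\bar z_i\in\mathcal E_i$ and $\|\bar z_i\|\le Z$. The starting state and the noise are the same for both signs, and $c_a^\top z_j^s=0$ because $\mathcal S_a$ is open at time $j$. Therefore

$$
\frac{y^+_{j+1,a}-y^-_{j+1,a}}{2\sigma}=g+\sum_{i<j}\mu_i^\top\bar z_i .
$$

This is the conditional mean of the first statistic in (2).

Next, compare the labels $*$ and $(i,b)$ under the same sign. They produce the same moves before time $i$, and hence, by Assumption 3, the same state at time $i$. Their inputs and noise also agree. Under $(i,b)$, the attack at time $i$ is orthogonal to $c_b$. Sensor $b$ therefore reads $y^s_{i+1,b}-c_b^\top z_i^s$ at time $i+1$. It follows that the second statistic in (2) has conditional mean

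$$
\frac1{2\sigma}\sum_{s=\pm1}s\,c_b^\top z_i^s=c_b^\top\bar z_i .
$$

The statistic $sy_{0,a}/\sigma$ has conditional mean $D_{al}$.

All these statistics are bounded in absolute value by $k\bar r\bar y/\sigma$. By the Azuma–Hoeffding inequality, a batch average differs from the average of its conditional means by more than $\epsilon_N/\sqrt{\bar r}$ with probability at most $2\exp(-\iota)$. There are at most $T/k$ batches, each with at most $k\bar r$ statistics. Thus, with conditional probability at least $1-\delta/2$, no such deviation occurs. On this event, (3) holds with $z_i$ equal to the batch average of $\bar z_i$, and the estimates of $D$ are accurate as claimed. ∎

### B.2 Proof of Lemma 3

Write $\hat\theta=(\hat\theta_\circ,\hat\theta_0,\dots,\hat\theta_{j-1})$. If $e<r$, let $\mathcal Q=\{\mathbf o\}$. If $e\ge r$, choose a unit vector $a_i\in\mathcal K_i$ orthogonal to $\hat\theta_i$, which is possible because $\dim\mathcal K_i=2$. Let $\tilde a_i\in\mathcal H$ have $a_i$ in block $i$ and zeros elsewhere, and let $\mathcal Q=\{\mathbf o,\tilde a_0,\dots,\tilde a_{j-1}\}$. In both cases $|\mathcal Q|\le k$.

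We first construct $f=(f_\circ,f_0,\dots,f_{j-1})\in\mathcal H$ with

$$
\|f\|_V\le1,\qquad |f^\top q|\ge\frac{\|q\|_{V^{-1}}}{2k}\quad\text{for all }q\in\mathcal Q. \tag{10}
$$

We use an algorithmic form of Bang's argument. Let $\bar q=q/\|q\|_{V^{-1}}$ and $S=\sum_{q\in\mathcal Q}s_q\bar q$, starting from arbitrary signs $s_q$. Whenever $s_q\bar q^\top V^{-1}S<1/2$, flip $s_q$. A flip increases $\|S\|_{V^{-1}}^2$ by $4-4s_q\bar q^\top V^{-1}S>2$. Since $\|S\|_{V^{-1}}\le k$, the process stops after at most $k^2/2$ flips. Then $f=V^{-1}S/k$ satisfies (10). In particular, $\|f\|\le\lambda^{-1/2}$.

In both cases below, $\mathcal E_i$ is orthogonal to $f_i$. For $\phi=(1,z_0,\dots,z_{j-1})$ with $z_i\in\mathcal E_i$, this gives $\|\phi\|_{V^{-1}}\ge|f^\top\phi|=|f^\top\mathbf o|$. Hence (6) follows from (10).

**Case 1 ($e<r$).** Here $\dim\mathcal W_i=e+1$. Let $\mathcal E_i$ be any $e$-dimensional subspace of $\mathcal W_i$ orthogonal to $f_i$. Since $\|z\|=\|\bar Cz\|$ on $\mathcal W_i$, inequality (7) follows from $\sum_i\|\theta_i\|\le\sqrt k\|\theta\|$.

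**Case 2 ($e\ge r$).** Here $\bar C=C$, and $f_i^\top a_i\ne0$ by (10). Define

$$
P_i=C^\top-\frac{a_i(Cf_i)^\top}{f_i^\top a_i},\qquad \mathcal E_i=\operatorname{Im}(P_i)\subset\mathcal W_i .
$$

Then $CP_i=I_r$ and $f_i^\top P_i=0$. Thus $\mathcal E_i$ has dimension $r$, is orthogonal to $f_i$, and each $z\in\mathcal E_i$ satisfies $z=P_iCz$. Because $\hat\theta_i^\top a_i=0$, (10) gives

$$
|\theta_i^\top a_i|=|(\theta-\hat\theta)^\top\tilde a_i|\le\|\theta-\hat\theta\|_V\|\tilde a_i\|_{V^{-1}}\le2k\|\theta-\hat\theta\|_V\,|f_i^\top a_i| .
$$

The possibly small denominator in $P_i$ therefore cancels, and

$$
\|P_i^\top\theta_i\|\le\|\theta_i\|+2k\|\theta-\hat\theta\|_V\|f_i\| .
$$

Now sum the bounds $|\theta_i^\top z_i|\le\|P_i^\top\theta_i\|\|Cz_i\|$ over $i$. Using $\sum_i\|\theta_i\|\le\sqrt k\|\theta\|$ and $\sum_i\|f_i\|\le\sqrt{k/\lambda}$, we obtain (7). ∎

### B.3 Proof of Lemma 4

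Let $\theta=(g,\Pi_{\mathcal W_0}\mu_0,\dots,\Pi_{\mathcal W_{j-1}}\mu_{j-1})$. Assumption 1 gives $\|\theta\|\le|g|+\sum_i\|\mu_i\|\le2\Lambda$.

Consider any round, with vectors $z_i$ as in (3). The objective $F$ in Step 2 satisfies $F(z_i)\le2$. Since $\hat z_i$ minimizes this quadratic over a subspace containing $z_i$,

$$
F(z_i)=F(\hat z_i)+\epsilon^{-2}\|\bar C(z_i-\hat z_i)\|^2+Z^{-2}\|z_i-\hat z_i\|^2 .
$$

Consequently,

$$
\|\bar C(z_i-\hat z_i)\|\le\sqrt2\,\epsilon,\qquad\|\hat z_i\|\le\sqrt2\,Z. \tag{11}
$$

We prove by induction that

$$
\|\hat\theta_\tau-\theta\|_{V_\tau}\le4\Lambda\sqrt\lambda,\qquad1\le\tau\le J+1. \tag{12}
$$

For $\tau=1$, this follows from $\|\theta\|\le2\Lambda$. Suppose that (12) holds through round $\tau$, and let $\xi_\tau=\hat Y_\tau-\theta^\top\phi_\tau$. Apply (7) to the vectors $z_i-\hat z_i\in\mathcal E_i$. Together with (3) and (11), it yields

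$$
|\xi_\tau|\le\epsilon+\sqrt k\,(2\Lambda+8k\Lambda)\sqrt2\,\epsilon\le14k^{3/2}\Lambda\epsilon,
$$

where we used $k\ge j+2\ge3$ and $\Lambda\ge1$. The same bound holds in the earlier rounds.

Let $\Phi$ have rows $\phi_1^\top,\dots,\phi_\tau^\top$, and let $\xi=(\xi_1,\dots,\xi_\tau)$. Then $\hat\theta_{\tau+1}-\theta=V_{\tau+1}^{-1}(\Phi^\top\xi-\lambda\theta)$ and $\Phi V_{\tau+1}^{-1}\Phi^\top\preceq I$. Hence

$$
\|\hat\theta_{\tau+1}-\theta\|_{V_{\tau+1}}\le\|\xi\|+\sqrt\lambda\|\theta\|\le14k^{3/2}\Lambda\sqrt J\epsilon+2\Lambda\sqrt\lambda=4\Lambda\sqrt\lambda .
$$

This proves (12).

It remains to bound $\|\mathbf o\|_{V_{J+1}^{-1}}$. By (11), $\|\phi_\tau\|^2\le1+2kZ^2$. The matrix determinant lemma and the arithmetic–geometric mean inequality give

$$
\prod_{\tau=1}^J\big(1+\|\phi_\tau\|^2_{V_\tau^{-1}}\big)=\frac{\det V_{J+1}}{\det V_1}\le\Big(1+\frac{J(1+2kZ^2)}{d\lambda}\Big)^d\le(1+T)^d\le2^J .
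$$

The last two steps use (8) and $\epsilon\ge(1+Z)/\sqrt T$. Some round $\tau$ therefore has $\|\phi_\tau\|_{V_\tau^{-1}}\le1$. By (6) and $V_{J+1}\succeq V_\tau$, we have $\|\mathbf o\|_{V_{J+1}^{-1}}\le2k$. With (12), this gives

$$
|\hat g-g|\le2k\cdot4\Lambda\sqrt\lambda=56\Lambda k^{5/2}\sqrt J\epsilon. \qquad ∎
$$

### B.4 Proof of Lemma 5

We guess the vectors $\mu_i$ and compare guesses in pairs, in the spirit of minimum distance selection (Devroye and Lugosi, 2001). The blocks $D$ and $CB$ are estimated as in Theorem 1, so consider an entry with $j\ge1$.

For the first claim, let $h=e$ and let $\mathcal U$ be any subspace of dimension $h+2$. For the second, let $h=e-r$ and let $\mathcal U\subset\ker C$ have dimension $h+2$. Both choices are possible because $e\le n-2$.

Let $\mathcal M$ be an $N^{-1/2}$-net of the ball of radius $\Lambda$ in $\mathcal U^j$, with $|\mathcal M|\le(3\Lambda\sqrt N)^{(h+2)j}$. Some $\pi^*\in\mathcal M$ lies within $N^{-1/2}$ of $(\Pi_{\mathcal U}\mu_i)_{i<j}$. For each unordered pair $\pi,\pi'\in\mathcal M$, allowing $\pi=\pi'$, choose $h$-dimensional subspaces $\mathcal P_i\subset\mathcal U$ orthogonal to both $\pi_i$ and $\pi_i'$. If the pair contains $\pi^*$, then all $z_i''\in\mathcal P_i$ of norm at most $Z$ satisfy

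$$
\Big|\sum_i\mu_i^\top z_i''\Big|=\Big|\sum_i(\Pi_{\mathcal U}\mu_i-\pi_i^*)^\top z_i''\Big|\le Z\sqrt{k/N}\le\epsilon_N. \tag{13}
$$

We form one estimate $\hat g(\pi,\pi')$ for each pair, and work on the event of Lemma 2.

**Filters independent of the data.** Run one batch with plan $(\mathcal P_i)$ and take $\hat Y$. These filters depend only on the seed. If the pair contains $\pi^*$, then (3) and (13) bound the error by $2\epsilon_N$.

**Adaptive filters.** Run steered regression with $\epsilon=2\epsilon_N$ and $\mathcal K_i=\mathcal U\cap\mathcal P_i^\perp$. When it requests subspaces $(\mathcal E_i)$, run a batch with plan $(\mathcal E_i\oplus\mathcal P_i)$. These sums are orthogonal and have dimension $r+h=e$. Split the vectors in (3) accordingly as $z_i=z_i'+z_i''$. Both parts have norm at most $Z$, and $Cz_i''=0$. If the pair contains $\pi^*$, then (13) shows that the batch is a $2\epsilon_N$-accurate response to $(\mathcal E_i)$, so Lemma 4 applies.

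In both cases,

$$
|\hat g(\pi^*,\pi')-g|\le\Delta:=112\Lambda k^{5/2}\sqrt J\epsilon_N\qquad\text{for all }\pi'\in\mathcal M.
$$

Choose $\hat\pi$ to minimize the diameter of $\{\hat g(\pi,\pi'):\pi'\in\mathcal M\}$ over $\pi$. Comparison with $\pi^*$ shows that this diameter is at most $2\Delta$. Hence

$$
|\hat g(\hat\pi,\hat\pi)-g|\le|\hat g(\hat\pi,\hat\pi)-\hat g(\hat\pi,\pi^*)|+\Delta\le3\Delta=\tilde{\mathcal O}(N^{-1/2}).
$$

Over all entries and pairs, the number of steps is at most

$$
rmk^2JN(3\Lambda\sqrt N)^{2(h+2)(k-2)}\le rmk^2J(9\Lambda^2N)^{(h+2)k}.
$$

Take the largest $N$ for which the right-hand side is at most $T$. The error is then $\tilde{\mathcal O}(T^{-1/(2k(h+2))})$. Setting $\delta=1/T$ and clipping to $[-\Lambda,\Lambda]$ gives the same bound in expectation. ∎

### B.5 Proof of Lemma 6

**A pair of systems.** Take $x_0=0$, $\omega_t=0$, and independent $v_t\sim\mathcal N(0,\nu^2I_r)$. Let $f,q\in\mathbb R^n$ be orthonormal, let $\alpha\in(0,1/4]$, and put $\gamma=\alpha\eta/(\sigma+\eta)$. Define

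$$
A_0=\gamma fq^\top,\qquad A_1=A_0+\tfrac14c_1f^\top,\qquad B=q\mathbf e_1^\top,\qquad D=0 .
$$

Both state matrices have norm at most $1/2$, so Assumption 1 holds. We have $c_1^\top A_0^2q=0$ and $c_1^\top A_1^2q=\gamma/4$. Since $k\ge4$, the two Markov parameter matrices differ by $\gamma/4$ in one entry.

Let $\Pi_t$ project onto a subspace of $\operatorname{Im}(E_t)$, specified below. In system 0, whose state is $x_t^0$, the adversary injects

$$
z_t=\begin{cases}-\gamma\,(q^\top x_t^0)\,\dfrac{\Pi_tf}{\|\Pi_tf\|^2},&\|\Pi_tf\|\ge\alpha,\\[2mm]0,&\text{otherwise.}\end{cases}
$$

Since $q^\top x^0_{t+1}=u_{t,1}+q^\top z_t$, induction gives $|q^\top x_t^0|\le\sigma+\eta$ and $\|z_t\|\le\eta$. Moreover,

$$
f^\top x^0_{t+1}=\gamma\,(q^\top x_t^0)\,\mathbf 1\{\|\Pi_tf\|<\alpha\},\qquad|f^\top x^0_{t+1}|\le\alpha\eta. \tag{14}
$$

In system 1, the adversary simulates system 0 on the learner's moves and injects the same $z_t$. For identical moves, the state difference $\Delta_t=x_t^1-x_t^0$ obeys

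$$
\Delta_{t+1}=A_1\Delta_t+\tfrac14c_1f^\top x_t^0,\qquad\Delta_0=0. \tag{15}
$$

Let $M_f=\#\{t<T:\|\Pi_tf\|<\alpha\}$. By (14), (15) and Young's convolution inequality, $\sum_{t<T}\|\Delta_t\|^2\le\alpha^2\eta^2M_f/4$.

Let $\mathbb P_0,\mathbb P_1$ be the joint laws of the seed and the outputs in the two systems. Given the seed and earlier outputs, $y_t$ is Gaussian in both, with means differing by $C\Delta_t$. The chain rule for relative entropy gives

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{\alpha^2\eta^2}{8\nu^2}\,\mathbb E_0M_f. \tag{16}
$$

We apply Le Cam's two-point method (see Tsybakov, 2009). For any estimator, the two expected errors sum to at least $(\gamma/4)(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1))$. If (16) is at most $1/2$, Pinsker's inequality gives $\mathrm{TV}\le1/2$. One of the expected errors is then at least

$$
\frac{\gamma}{16}=\frac{\alpha\eta}{16(\sigma+\eta)}. \tag{17}
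$$

**Fixed filters.** Choose $f\in\operatorname{Im}(E)$, $\Pi_t=\Pi_{\operatorname{Im}(E)}$ and $\alpha=1/4$. Then $M_f=0$, and (17) equals $c_*$.

**The polynomial lower bounds.** Let $f$ be uniform on the unit sphere of a space of dimension $n'\le n$. Let $\Pi$ project onto a subspace of that space of dimension at least $h\ge1$. There is a constant $K\ge1$, depending only on $n$, such that

$$
\mathbb P(\|\Pi f\|<\alpha)\le K\alpha^h\qquad(0<\alpha\le1/4). \tag{18}
$$

Indeed, for $h<n'$, an $h$-dimensional projection of $f$ has density proportional to $(1-\|x\|^2)^{(n'-h-2)/2}$, which is bounded on $\|x\|\le1/4$. For $h=n'$, the probability is zero.

In each of the following cases, we find $f$ with $\mathbb E_0M_f\le KT\alpha^h$.

- *Any learner, with $h=0$.* Take any $f,q$ and $\Pi_t=\Pi_{\operatorname{Im}(E_t)}$, and use $M_f\le T$.
- *Filters independent of the data, with $h=e$.* Take $\Pi_t=\Pi_{\operatorname{Im}(E_t)}$. The law of $(\Pi_t)$ does not depend on $f$ or $q$. Average over $f$ on the unit sphere of $\mathbb R^n$ and use (18).
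- *Any learner when $e>r$, with $h=e-r$.* Take $f,q\in\ker C$, and let $\Pi_t$ project onto $\operatorname{Im}(E_t)\cap\ker C$, which has dimension at least $e-r$. The state of system 0 stays in $\ker C$, so its outputs are pure noise. The law of $(\Pi_t)$ under $\mathbb P_0$ therefore does not depend on $f$ or $q$. Average over $f$ on the unit sphere of $\ker C$ and use (18).

With

$$
\alpha=\min\Big\{\frac14,\ \Big(\frac{4\nu^2}{K\eta^2T}\Big)^{1/(h+2)}\Big\},
$$

the bound (16) is at most $1/2$. Then (17) is $\Omega(T^{-1/(h+2)})$, as required in each case.

**At most one blocked direction.** Suppose that $e\ge n-1$. Take orthonormal $f,q\in\ker C$ and $\alpha=1/4$, and let $\Pi_t$ project onto $\operatorname{Im}(E_t)\cap\ker C$. This subspace has codimension at most one in $\ker C$, so

$$
\|\Pi_tf\|^2+\|\Pi_tq\|^2\ge1. \tag{19}
$$

Since $A_1c_1=0$ and $Cx_t^0=0$, equation (15) gives $Cx^1_{t+1}=\frac14\mathbf e_1f^\top x_t^0$.

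Introduce system 2, with $A_2=\frac14c_1q^\top$, $B=0$ and $D=0$. Its Markov parameter matrix is zero. Its adversary simulates system 0 and computes $\zeta_t=f^\top x^0_{t+1}$, which by (14) is available at time $t$. It injects $\zeta_t\Pi_tq/\|\Pi_tq\|^2$ when $\zeta_t\ne0$, and zero otherwise. If $\zeta_t\ne0$, then (14) and (19) give $\|\Pi_tq\|^2\ge15/16$ and $|\zeta_t|\le\eta/4$. The attack is therefore admissible.

The state $x^{2}_t$ of system 2 satisfies $q^\top x_t^{2}=f^\top x_t^0$ for all $t$. Its attacks lie in $\ker C$, so

$$
Cx^{2}_{t+1}=\tfrac14\mathbf e_1q^\top x_t^{2}=Cx^1_{t+1}.
$$

Systems 1 and 2 thus produce identical outputs for every sequence of moves and measurement noise, while one entry of $G^*$ differs by $\gamma/4$. Every learner has expected error at least $\gamma/8\ge c_*$ on one of them. ∎
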